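# Minimax Limits of Importance Sampling Optimization: a Critical Dimension and a Factor $e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplace importance sampling optimization (LISO) estimates the value $\varphi(x^*)$ of a test function at the minimizer of $f$ by a weighted average over a random search, with error $O(n^{-2/(d+2)})$. It reads each sample only through the values of $f$, of $\varphi$ and of the sampling density. We determine how well any estimator can do with these data. For a nondegenerate minimizer, a scalar $C^2$ test function with nonzero gradient, and $d\ge3$, the rate of LISO is minimax optimal if and only if $d\ge6$.

The threshold comes from a general formula. Let $f\in C^{s+1}$, where $s\ge2$ is an integer, and let $\varphi\in C^s$ be a submersion at $x^*$ with values in $\mathbb R^{d-k}$, where $1\le k<d$. The minimax error from the values of $f$ and $\varphi$ is then of order $n^{-s/(d+(s-1)\min(k,4)/2)}$, with $n\log n$ in place of $n$ when $k=4$.

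For the sphere function with Gaussian sampling and test functions of bounded Hessian, we also find the sharp constant. As $n\to\infty$ and then $d\to\infty$, the best estimator improves on the best-tuned LISO by a factor of exactly $e$.

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ have a unique minimizer $x^*$, and let $X^1,\dots,X^n$ be independent draws from a density $q_0$. Dragomir, Portier and Priser [DPP26] estimate $\theta=\varphi(x^*)$ by

$$
\pi_{n,\alpha}(\varphi)=\frac{\sum_i w^i\varphi(X^i)}{\sum_i w^i},\qquad w^i=\frac{e^{-\alpha f(X^i)}}{q_0(X^i)}.\tag{1}
$$

For $f\in C^4$ and $\varphi\in C^2$, under nondegeneracy and tail conditions, they show that $\alpha\propto n^{2/(d+2)}$ gives error $O(n^{-2/(d+2)})$. Throughout, "error" means root mean squared error.

Formula (1) never looks at the points themselves. It applies, for instance, to a search whose log contains a loss and a second metric but not the configurations. With $\varphi=\mathrm{id}$, it handles each coordinate without reading the others. We ask whether a more elaborate use of the same numbers could do better.

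**Contributions.** We find the minimax rate of this problem, with matching logarithms. For scalar $C^2$ test functions with $\nabla\varphi(x^*)\neq0$, the worst-case errors are as follows (Corollary 1).

| | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|
| LISO, best $\alpha$ | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-2/7}$ | $n^{-2/(d+2)}$ |
| Best estimator using the same data | $n^{-1/2}$ | $n^{-4/11}$ | $(n\log n)^{-2/7}$ | $n^{-2/(d+2)}$ |

The lower bound holds even when $f$ and $q_0$ are known and infinitely smooth. A second version keeps $\varphi$ known and perturbs $f$. It shows that, for uniform sampling and $d\ge6$, the best rate for locating $x^*$ one coordinate at a time is $n^{-2/(d+2)}$ on $C^3$ and $n^{-3/(d+4)}$ on $C^4$ (Corollary 2). This covers all averages whose weights, of either sign, are computed from values or ranks.

On the sphere function with Gaussian sampling, we show that the remaining room for improvement in high dimension is a factor $e$ (Theorem 4). When $d\ll\log n\ll d^2$, the lower bound of that theorem also applies to methods that see the points. Our other lower bounds do not cover such methods.

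**Key idea: the frontier of the outputs.** The pairs $(\varphi(X^i),f(X^i))$ lie above the graph of the profile
$$g(u)=\min\{f(x):\varphi(x)=u\},$$
whose minimizer is $\theta$. If $\varphi$ leaves $k$ directions unrecorded, the density at height $t$ above this graph is of order $t^{k/2-1}$. The Fisher information for a displacement of the graph behaves like $\int_0t^{k/2-3}\,dt$. For $k\le4$ this integral diverges, and it pays to fit the edge of the cloud. For $k\ge5$ it converges, the information lies in the bulk, and averaging extracts it at the optimal rate.

**Related work.** Meunier, Legheraba, Chevaleyre and Teytaud [MLCT21] obtained the rate $n^{-2/(d+2)}$ for the average of the best samples of a $C^3$ function, and left its optimality open. Corollary 2 settles this in the minimax sense, among coordinatewise methods, for $d\ge6$. With additive noise and observed points, the minimax rates are different; see [AGT22].

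The closest statistical literature concerns regression with one-sided errors [HVK09, JMR14, STM20]. We borrow its linear programming estimator, and our exponents for $k\le3$ are those it suggests for errors of sharpness $k/2$. For $k\ge4$ our rates are faster than those exponents, because the structure of the error law can be exploited. The gain from $n$ to $n\log n$ for a density that vanishes linearly was found in parametric location models by Woodroofe [Woo72]; see also [IH81]. Here it is obtained for an unknown frontier and an unknown density.

Removing bias by signed combinations of local averages is classical [Sam12, OS20]. So are the two-point method [Tsy09] and the use of optimal recovery to find minimax constants [Don94]. To our knowledge, the reduction to a frontier problem, the critical dimension and the factor $e$ are new.

## 2 Algorithms

Let $\varphi:\mathbb R^d\to\mathbb R^m$ with $1\le m\le d-1$, and put
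$$k=d-m,\qquad U^i=\varphi(X^i),\qquad Y^i=f(X^i).$$
An *estimator* is a measurable, possibly randomized, function of $(U^i,Y^i)_{i\le n}$. An estimator *with density access* may also use $(q_0(X^i))_{i\le n}$, as LISO does.

Fix an integer $s\ge2$ and define

$$
h=h_n=\begin{cases}n^{-1/(d+(s-1)k/2)}&k\le3,\\ (n\log n)^{-1/(d+2s-2)}&k=4,\\ n^{-1/(d+2s-2)}&k\ge5,\end{cases}
\qquad \varepsilon_n=h_n^s.\tag{2}
$$

**Algorithm 1: Extrapolated Laplace average.**

1. Let $J=\lceil s/2\rceil$. Solve $\sum_{j=1}^J\lambda_j=1$ and $\sum_{j=1}^J\lambda_jj^{-l}=0$ for $1\le l<J$.
2. Write $A_\alpha=\sum_ie^{-\alpha Y^i}U^i/\sum_ie^{-\alpha Y^i}$.
3. Output $\sum_j\lambda_jA_{j\alpha}$, with $\alpha=n^{2/(d+2s-2)}$.

For $s=2$ this is LISO without the density correction. For $s=3$ it is $2A_{2\alpha}-A_\alpha$.

**Algorithm 2: Frontier fit (for $k\le4$).** The input includes a bound $\Lambda\ge\|\theta\|$. Split the sample into three blocks of size $n'=\lfloor n/3\rfloor$.

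1. In block 1, let $\hat u$ be the value of $U$ at the smallest $Y$. Put $Q=\hat u+[-h,h]^m$.
2. In block 2, let $\hat P$ maximize $\int_Q\hat P$ over polynomials of degree at most $s$, subject to $\hat P(U^i)\le Y^i$ whenever $U^i\in Q$. If $k\le3$, set $\tilde P=\hat P$.
3. If $k=4$, set $r_0=h^{s+3/4}$, $r_1=h^{s+1/2}$, and
$$K(r)=\Big(\frac1r-\frac2{r_0+r_1}\Big)\mathbb 1_{[r_0,r_1]}(r),\qquad \ell=\int K.$$
Let $(\phi_j)$ be an orthonormal basis of the polynomials of degree at most $s$, for the uniform law on $Q$. With $R^i=Y^i-\hat P(U^i)$, and with sums over the points of block 3 such that $U^i\in Q$, compute
$$S_j=-\frac{\sum_i\phi_j(U^i)K(R^i)}{n'|Q|\,\ell},\qquad \hat a=\frac{2\sum_i\mathbb 1\{r_0\le R^i\le r_1\}}{n'|Q|(r_1^2-r_0^2)},\qquad \tilde P=\hat P+\sum_j\frac{S_j}{\hat a}\phi_j.$$
4. Output a minimizer of $\tilde P$ on $Q$, projected onto the ball of radius $\Lambda$. If a step is undefined, output $0$.

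Neither algorithm uses additional evaluations, the value $f(x^*)$, or knowledge of $q_0$.

## 3 Theoretical analysis

### 3.1 Informal statement of main result

We work under quantitative versions of the usual conditions for the Laplace principle, together with a rank condition on $\varphi$.

**Assumption 1 (the class $\mathcal C_s(\Lambda)$).** The triple $(f,\varphi,q_0)$ satisfies the following, for some $\Lambda\ge1$.

1. For every $x$, $\ f(x)-f(x^*)\ge\Lambda^{-1}\min(\|x-x^*\|^2,1)$.
2. On $B(x^*,1/\Lambda)$, the functions $f-f(x^*)$, $\varphi$ and $q_0$ have norms at most $\Lambda$ in $C^{s+1}$, $C^s$ and $C^{s-1}$ respectively.
3. Both $q_0(x^*)$ and the $m$-th singular value of $D\varphi(x^*)$ are at least $1/\Lambda$.
4. $\int\|\varphi\|^2q_0\le\Lambda$.

When the factor $1/q_0$ is used in the weights, we add the domination condition of [DPP26]:
$$e^{-(f-f(x^*))}\le\Lambda q_0.\tag{3}$$

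**Theorem 1 (informal).** *For $\Lambda$ large enough, the minimax error over $\mathcal C_s(\Lambda)$ is of order $\varepsilon_n$. The Laplace average of Algorithm 1 attains it when $k\ge5$, and the frontier fit of Algorithm 2 attains it when $k\le4$.*

### 3.2 The law of the outputs

The following lemma underlies both the lower and the upper bounds. It is proved in Appendix A.

**Lemma 1.** *Let $(f,\varphi,q_0)\in\mathcal C_s(\Lambda)$, translated so that $x^*=0$, $f(0)=0$ and $\theta=0$. There are constants $c,C,u_0,y_0>0$, depending only on $(d,m,s,\Lambda)$, and a $C^2$ function $g$ on $\{\|u\|\le u_0\}$, with the following properties.*

*(a) $g(0)=0$, $\nabla g(0)=0$ and $cI\preceq\nabla^2g\preceq CI$.*

*(b) On $\{y\le y_0\}$, the law of $(U,Y)$ is carried by $\{\|u\|\le u_0,\ y>g(u)\}$, where it has density*
$$\rho(u,y)=a(u,y)\,(y-g(u))^{k/2-1}.$$
*Moreover $c\le a\le C$, and $|a(u,y)-a_0|\le C\sqrt y$ for a constant $a_0\in[c,C]$.*

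*(c) There is a polynomial $P$ of degree at most $s$ such that $|g(u)-P(u)|\le C\|u\|^{s+1}$.*

*(d) If the triple is $C^\infty$ near $0$, then $a$ is Lipschitz near $(0,0)$, with a constant depending on the triple.*

### 3.3 Minimax rates

The lower bound is local. It holds around every instance when $s=2$, and around every smooth instance in general.

**Theorem 2 (lower bound).** *Let $(f,\varphi,q_0)\in\mathcal C_s(\Lambda)$. Suppose that $s=2$, or that the triple is $C^\infty$ near $x^*$. Fix a unit vector $\xi\in\mathbb R^m$ and a sufficiently small $\eta>0$. There is $c>0$ such that the following holds for all large $n$.*

*(a) There is $\varphi_n$, with $\varphi_n-\varphi$ parallel to $\xi$ and $\|\varphi_n-\varphi\|_{C^s}\le\eta$, such that every estimator satisfies*
$$\mathbb E\langle\hat\theta-\theta,\xi\rangle^2\ge c\,\varepsilon_n^2$$
*under at least one of $(f,\varphi,q_0)$ and $(f,\varphi_n,q_0)$.*

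*(b) If $\varphi$ is $C^{s+1}$ near $x^*$, the same is true of $(f,\varphi,q_0)$ and a triple $(f_n,\varphi,q_0)$ with $\|f_n-f\|_{C^{s+1}}\le\eta$.*

*The perturbations are supported in $B(x^*,O(h_n))$, and the perturbed triples belong to $\mathcal C_s(2\Lambda)$.*

Density access reveals at most one further coordinate.

**Proposition 1.** *Theorem 2(a) remains true with density access if $q_0$ is a function of $f$ near $x^*$.*

*Suppose instead that $m=1$, $d\ge3$, and $\nabla q_0(x^*)$, $\nabla\varphi(x^*)$ are linearly independent. If $q_0$ is as smooth near $x^*$ as is required of $\varphi$, both parts remain true with density access, with $k=d-2$ in (2).*

**Theorem 3 (upper bound).** *The following bounds hold uniformly over $\mathcal C_s(\Lambda)$ for all large $n$.*

*(a) For every $k$, Algorithm 1 has error at most $Cn^{-s/(d+2s-2)}$. Under (3), the same is true with $\pi_{n,\alpha}(\varphi)$ in place of $A_\alpha$.*

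*(b) For $k\le4$, Algorithm 2 has error at most $C\varepsilon_n$.*

Theorems 2 and 3 give Theorem 1. To compare with LISO, we also need to know that no choice of temperature improves its rate. Write
$$N=n^{2/(d+2)}.$$

**Proposition 2.** *Let $d\ge3$, $f(x)=\|x\|^2/2$, $q_0=\mathcal N(0,I_d)$ and $\varphi(x)=x_1+\|x\|^2/2$. For every $A>0$,*
$$\liminf_{n\to\infty}\ N^2\inf_{\alpha>0}\mathbb E|\pi_{n,\alpha}(\varphi)-\theta|^2\ \ge\ \min\Big\{\frac{d^2}{4A^2},\ \frac{(A/2)^{d/2-1}}{16}\Big\}.$$

**Corollary 1 (critical dimension).** *Let $m=1$, $s=2$, $d\ge3$, and let $\Lambda$ be large enough. Consider the triples of $\mathcal C_2(\Lambda)$ that satisfy (3).*

- *The worst-case error of LISO, minimized over $\alpha$, is of order $n^{-2/(d+2)}$.*
- *The minimax error of estimators with density access is of order $\varepsilon_n$, with $k=d-1$.*

*Hence LISO is rate-optimal if and only if $d\ge6$.*

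The lower bound here uses a fixed $C^\infty$ pair $(f,q_0)$, so the extra smoothness assumed in [DPP26] does not change it. For $d\ge7$, Proposition 1 gives the lower bound $n^{-2/(d+2)}$ around every instance with $q_0\in C^2$ whose two gradients are independent.

We now turn to the location of the minimizer. Call $\hat x$ *coordinatewise* if each $\hat x_j$ is a function of $(X^i_j,f(X^i),q_0(X^i))_{i\le n}$. Examples include LISO, rank-weighted averages, and coordinatewise medians or midranges of the best samples.

**Corollary 2.** *Let $f$ be $C^\infty$ near $x^*$ and satisfy Assumption 1.1. Suppose that either*

- *$d\ge6$ and $q_0$ is uniform on a bounded open set containing $x^*$, or*
- *$d\ge7$ and $q_0$ is Gaussian with mean different from $x^*$.*

*For every integer $s\ge2$ and every small $\eta>0$, the minimax error of coordinatewise estimators of the minimizer, over $\{\tilde f:\|\tilde f-f\|_{C^{s+1}}\le\eta\}$, is of order $n^{-s/(d+2s-2)}$. Algorithm 1 attains it.*

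Thus, for $\varphi=\mathrm{id}$ and $f\in C^4$, the exponent $2/(d+2)$ can be raised to $3/(d+4)$ by using two temperatures. In the two settings above, no coordinatewise method can raise it further.

**Proof ideas.** For Theorem 2, we move the target by about $h^s$ using a perturbation that is itself a function of the observed pair. The new observations are then a small deformation of the old ones, and Lemma 1 bounds the Hellinger distance.

The delicate upper bound is $k=4$, where the linear program misses the logarithm. The density of its residuals is approximately $a_0(r-D(u))$, where $D$ is the error of the fitted frontier. This is linear in $D$. The kernel $K$ removes the term $a_0r$ and combines about $\log n$ dyadic scales of residuals, each of which carries the same information about $D$.

### 3.4 The sharp constant in high dimension

Take $f(x)=\|x\|^2/2$ and $q_0=\mathcal N(0,I_d)$, so that density access adds nothing. The test function is a black box in the class
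$$\Phi=\{\varphi\in C^2(\mathbb R^d):\ \|\nabla\varphi(0)\|\le1,\ \sup\|\nabla^2\varphi\|_{\rm op}\le1\}.$$
Let $\mathcal R^*$ be the minimax error over $\Phi$. Let $\mathcal R^{\rm L}$ be the worst-case error of LISO over $\Phi$, minimized over $\alpha$.

**Theorem 4.**

*(a) If $d\to\infty$ and $(\log n)/d\to\infty$, then*
$$\mathcal R^*=(1+o(1))\frac{d}{4e}\,n^{-2/(d+2)},\qquad \mathcal R^{\rm L}\le(1+o(1))\frac d4\,n^{-2/(d+2)}.$$

*(b) The factor $e$ is attained:*
$$\lim_{d\to\infty}\liminf_{n\to\infty}\frac{\mathcal R^{\rm L}}{\mathcal R^*}=\lim_{d\to\infty}\limsup_{n\to\infty}\frac{\mathcal R^{\rm L}}{\mathcal R^*}=e.$$

*(c) Suppose, in addition to the conditions of (a), that $\log n=o(d^2)$. Then the lower bound in (a) also holds for estimators that observe the points $X^i$. It still holds if each point is drawn adaptively from a density bounded by $(2\pi)^{-d/2}$.*

Part (c) covers the adaptive LISO of [DPP26] with $\sigma\ge1$, for every temperature schedule and mixture weight.

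## 4 Discussion

Once five directions are unrecorded, suitably extrapolated Laplace averages use the outputs of a random search at the best possible rate. With fewer unrecorded directions, the edge of the cloud of outputs gives a faster rate.

The results have two limitations. First, apart from Theorem 4(c), the lower bounds concern i.i.d. sampling and do not restrict methods that fit a surrogate to all coordinates. Second, the factor $e$ is established for the sphere function and in a high-dimensional limit. We do not determine the minimax constant for fixed $d$ or for general $f$.

## A Proof of Lemma 1

In Appendices A–C we use the normalization of Lemma 1. The constants $c,C$ may change from line to line.

**Coordinates.** Let the rows of a $k\times d$ matrix $E$ be an orthonormal basis of $\ker D\varphi(0)$. By Assumptions 1.2 and 1.3, the map $x\mapsto z=(u,v)=(\varphi(x),Ex)$ has a local inverse $\Psi$ on a ball of radius $c$, with bounded $C^s$ norm. In these coordinates, the sampling density $\tilde q=(q_0\circ\Psi)|\det D\Psi|$ is Lipschitz, and $\tilde q(0)\ge c$.

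Put $F=f\circ\Psi$. Since $\nabla f(x)=O(\|x\|)$,
$$\nabla^2F=D\Psi^\top(\nabla^2f\circ\Psi)D\Psi+\sum_j(\partial_jf\circ\Psi)\nabla^2\Psi_j=G+O(\|z\|),$$
where $G=\nabla^2F(0)$ satisfies $cI\preceq G\preceq CI$ by Assumption 1.1. After shrinking the ball, $F$ is uniformly convex on it. For small $y$, Assumption 1.1 places the whole set $\{f\le y\}$ inside the chart, within $\|z\|\le C\sqrt y$.

**(a)** For small $u$, the function $F(u,\cdot)$ has a unique minimizer $v(u)=O(\|u\|)$, which is $C^1$ by the implicit function theorem. Set $g(u)=F(u,v(u))$. Then $\nabla g(u)=\nabla_uF(u,v(u))$, and $\nabla^2g$ is a Schur complement of $\nabla^2F$. This gives (a).

**(b)** Write $v=v(u)+r\omega$ with $\omega\in S^{k-1}$, and put $b_\omega=\omega^\top G_{vv}\omega$. On $\{F\le y\}$,
$$\partial_rF=rb_\omega(1+O(\sqrt y)),\qquad F-g(u)=\tfrac12r^2b_\omega(1+O(\sqrt y)).$$
Changing variables from $r$ to $y=F$ gives
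$$\rho(u,y)=\int_{S^{k-1}}\frac{\tilde q\,r^{k-1}}{\partial_rF}\,d\omega=(y-g(u))^{k/2-1}\,a_0\,(1+O(\sqrt y)),$$
where $a_0=2^{k/2-1}\tilde q(0)\int b_\omega^{-k/2}\,d\omega$. For $k=1$, $d\omega$ is counting measure.

**(c)** Let $\tilde F$ be the composition of the Taylor polynomials of $f$ and $\Psi$, of degrees $s$ and $s-1$. Because $\nabla f(x)=O(\|x\|)$, we have $F=\tilde F+O(\|z\|^{s+1})$.

The polynomial $\tilde F$ has bounded coefficients and a critical point at $0$ with Hessian $G$. Its local partial minimum $\tilde g(u)$ over $v$ is therefore smooth, with uniformly bounded derivatives near $0$. Both partial minima are attained at $v=O(\|u\|)$, so $|g-\tilde g|\le C\|u\|^{s+1}$. Take $P$ to be the Taylor polynomial of degree $s$ of $\tilde g$.

**(d)** We use the Morse lemma with parameters [Hör85, Appendix C.6]: if $F$ is smooth, $\nabla_vF(0)=0$ and $\nabla^2_vF(0)\succ0$, there are smooth local coordinates $(u,w)$ in which $F=g(u)+\|w\|^2$. Let $\bar q$ be the sampling density in these coordinates. With $t=y-g(u)$,
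$$a=\tfrac12\int_{S^{k-1}}\bar q(u,\sqrt t\,\omega)\,d\omega.$$
The derivative in $u$ is bounded. The derivative in $t$ is
$$\frac1{4\sqrt t}\int\langle\nabla_w\bar q(u,\sqrt t\,\omega),\omega\rangle\,d\omega,$$
which is bounded because $\int\omega\,d\omega=0$. ∎

## B Proofs of Theorem 2 and Proposition 1

We use the two-point bound. Let $\mathbb P,\mathbb P'$ be laws of the data whose scalar targets differ by $\delta$. Since $x^2+(x-\delta)^2\ge\delta^2/2$, every estimator satisfies
$$\max_{\mathbb P,\mathbb P'}\mathbb E(\hat\theta-\theta)^2\ge\frac{\delta^2}4\int\min(d\mathbb P,d\mathbb P').\tag{4}$$
Suppose that the laws are $n$-fold products, and let $H^2=\int(\sqrt\rho-\sqrt{\rho'})^2$ for one observation. Then the integral in (4) is at least $\frac12(1-H^2/2)^{2n}$, and at least $1-\sqrt n\,H$ [Tsy09, Section 2.4].

### B.1 The perturbations

Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $\delta=\kappa h^s$ for a small constant $\kappa$, and let $b=\nabla g(\delta\xi)=O(\delta)$. Define
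$$\varphi_n=\varphi+\delta\,\chi(f/h^2)\,\xi,\qquad f_n=f-\langle b,\varphi\rangle\,\chi(f/h^2).$$

The factor $\chi(f/h^2)$ is supported in $\|x\|\le Ch$. The function $f(h\,\cdot)/h^2$ is bounded in $C^{s+1}$ on the corresponding ball of radius $C$. Hence the derivatives of $\chi(f/h^2)$ of order $j\le s+1$ are $O(h^{-j})$. Since $\varphi=O(h)$ on the support,
$$\|\varphi_n-\varphi\|_{C^s}\le C\kappa,\qquad\|f_n-f\|_{C^{s+1}}\le C\kappa,$$
the second bound under the hypothesis of part (b). Choose $\kappa$ so that $C\kappa\le\eta$.

Perturbations of sufficiently small norm stay in $\mathcal C_s(2\Lambda)$. Only Assumption 1.1 needs comment. We have $\nabla^2f\succeq\frac3{2\Lambda}I$ on a fixed small ball, so the perturbed Hessian is at least $I/\Lambda$ there. The minimizer moves by an amount that vanishes with $\eta$, and outside this ball uniform closeness suffices.

In both cases the new target is $\delta\xi$. This is immediate for $\varphi_n$. For $f_n$, note that $|f_n-f|\le Ch^{s+1}$, so $f_n>0$ on $\{f>h^2/2\}$. On $\{f\le h^2/2\}$, we have $f_n=F(u,v)-\langle b,u\rangle$. This function is strictly convex and vanishes at $0$. Its critical point $(\delta\xi,v(\delta\xi))$ lies in this set, and is therefore the global minimizer.

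### B.2 The Hellinger distance

The perturbed observation is $T(U,Y)$, where
$$T(u,y)=(u+\delta\chi(y/h^2)\xi,\ y)\quad\text{or}\quad T(u,y)=(u,\ y-\langle b,u\rangle\chi(y/h^2)).$$
The map $T$ is the identity for $y\ge h^2$. On $\{y\le h^2\}$, both laws are carried by $\|u\|\le Ch$. In this region $T$ is injective, preserves $\{y\le h^2\}$, and has Jacobian $1+O(h^{s-1})$. It moves $u$ by $O(h^s)$ and $y$ by $O(h^{s+1})$. Since $\nabla g=O(h)$, it changes $t=y-g(u)$ by at most $\tau=C_1h^{s+1}$.

Consider a point with $y\le h^2$ and $t>2\tau$, and let $(u',y')$ be its preimage. Then
$$\frac{a(u',y')}{a(u,y)}=1+O(h^{s-1}),$$
by Lemma 1(b) if $s=2$ and by Lemma 1(d) otherwise. As $t\le h^2$, it follows that
$$\frac{\rho'(u,y)}{\rho(u,y)}=(1+O(h^{s-1}))(1+O(\tau/t))^{k/2-1}=1+O(\tau/t).$$

On $\{y\le h^2,\ t\le2\tau\}$ we use $(\sqrt\rho-\sqrt{\rho'})^2\le\rho+\rho'$. Each law gives this set mass at most $\mathbb P(Y\le h^2,\ Y-g(U)\le3\tau)\le Ch^m\tau^{k/2}$. Therefore

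$$
H^2\le Ch^m\Big(\tau^{k/2}+\tau^2\int_{2\tau}^{h^2}t^{k/2-3}\,dt\Big)\le C\begin{cases}h^{d+(s-1)k/2}&k\le3,\\ h^{d+2s-2}\log(1/h)&k=4,\\ h^{d+2s-2}&k\ge5.\end{cases}
$$

By (2), $H^2\le C/n$ in every case. Theorem 2 now follows from (4). ∎

### B.3 Proof of Proposition 1

Suppose that $q_0$ is a function of $f$ near $0$. On $\{Y\le h^2\}$, the additional observation is the same function of $Y$ under both hypotheses. On the complement, the two experiments coincide. Hence $H^2$ is unchanged.

In the second case, apply Theorem 2 to the test function $(\varphi,\arctan q_0)$, with $\xi=(1,0)$ and a larger $\Lambda$. Neither perturbation changes its second component. ∎

## C Proof of Theorem 3

For i.i.d. nonnegative variables $W^i$, the inequality $e^{-x}\le1-x+x^2/2$ and Chernoff's method give
$$\mathbb P\Big(\tfrac1n\textstyle\sum_iW^i\le\mathbb EW-t\Big)\le\exp\Big(-\dfrac{nt^2}{2\,\mathbb EW^2}\Big).\tag{5}$$

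### C.1 Laplace averages

We treat the two weightings together. Either $w=e^{-\alpha Y}$ and $\nu=q_0$, or $w=e^{-\alpha Y}/q_0(X)$ and $\nu=1$. In both cases $w\le\Lambda e^{-(\alpha-1)Y}$. Write $A_\alpha$ for the weighted average, and put
$$Z=\mathbb Ew=\int e^{-\alpha f}\nu,\qquad\theta_\alpha=\mathbb E[wU]/Z.$$

**Bias.** Let $\chi_0$ be a smooth cutoff, equal to $1$ near $0$ and supported in $B(0,1/\Lambda)$. By Assumptions 1.1 and 1.4, inserting $\chi_0$ changes $Z$ and $\mathbb E[wU]$ by $O(e^{-c\alpha})$. With $\beta=\alpha^{-1/2}$, we get $\theta_\alpha=\beta I_1(\beta)/I_0(\beta)+O(e^{-c\alpha})$, where
$$I_0(\beta)=\int e^{-f(\beta z)/\beta^2}(\chi_0\nu)(\beta z)\,dz,\qquad I_1(\beta)=\int\frac{\varphi(\beta z)}\beta\,e^{-f(\beta z)/\beta^2}(\chi_0\nu)(\beta z)\,dz.$$

The identities
$$\frac{f(\beta z)}{\beta^2}=\int_0^1(1-t)\,z^\top\nabla^2f(t\beta z)z\,dt,\qquad\frac{\varphi(\beta z)}\beta=\int_0^1D\varphi(t\beta z)z\,dt$$
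show that both integrands are $C^{s-1}$ in $\beta\in[-1,1]$. Their derivatives are bounded by $C(1+\|z\|)^Ce^{-\|z\|^2/\Lambda}$. Thus $I_0$ and $I_1$ are bounded in $C^{s-1}$, and $I_0(0)\ge c$.

The substitution $z\mapsto-z$ shows that $I_0$ is even and $I_1$ is odd. Taylor's formula then gives bounded coefficients $b_l$ such that
$$\theta_\alpha=\sum_{1\le l<J}b_l\alpha^{-l}+O(\alpha^{-s/2}).$$
In particular, $\theta_\alpha=O(1/\alpha)$ and $\sum_j\lambda_j\theta_{j\alpha}=O(\alpha^{-s/2})$.

**Fluctuations.** Assumption 1 gives
$$Z\ge c\alpha^{-d/2},\qquad\mathbb Ew^2\le C\alpha^{-d/2},\qquad\mathbb E\big[w^2\|U-\theta_\alpha\|^2\big]\le C\alpha^{-d/2-1}.$$
The variables $w^i(U^i-\theta_\alpha)$ are centered. Hence the event $\{\sum_iw^i\ge nZ/2\}$ contributes at most $C\alpha^{d/2-1}/n$ to $\mathbb E\|A_\alpha-\theta_\alpha\|^2$.

On the complement, use $\|A_\alpha-\theta_\alpha\|^2\le\sum_i\|U^i-\theta_\alpha\|^2$. The complement is contained in $\{\sum_{j\ne i}w^j<nZ/2\}$, an event independent of $U^i$. By (5), its contribution is at most $Cn\exp(-cn\alpha^{-d/2})$.

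For $\alpha=n^{2/(d+2s-2)}$, this last term is smaller than every power of $1/n$, and $\alpha^{d/2-1}/n=\alpha^{-s}$. The triangle inequality in $L^2$ over the $J$ temperatures proves (a).

### C.2 The frontier fit

The final projection bounds the error by $2\Lambda$ and never increases it. We may therefore discard events whose probability is smaller than every power of $1/n$. We call such events *negligible*.

**Localization.** For a small constant $c_1$, the inequality $Y\le c_1h^2$ implies $\|U\|\le h/2$, and it has probability at least $ch^d$. Since $nh^d$ grows like a positive power of $n$, the event $\|\hat u\|>h/2$ is negligible.

Condition on block 1, outside this event. Then $0\in Q\subset B(0,Ch)$. On $Q$, we have $|g-P|\le C_2h^{s+1}$ and $P(u)\ge c\|u\|^2$. Every observation with $U^i\in Q$ satisfies $Y^i\ge g(U^i)$: this is Lemma 1(b) if $Y^i\le y_0$, and it follows from $g\le Ch^2$ otherwise.

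**From polynomials to minimizers.** Let $\tilde u$ minimize on $Q$ a polynomial $\tilde P$ of degree at most $s$. Equivalence of norms on polynomials gives
$$c\|\tilde u\|^2\le P(\tilde u)-P(0)\le(P-\tilde P)(\tilde u)-(P-\tilde P)(0)\le Ch^{-1}\sup_Q|\tilde P-P|\;\|\tilde u\|.$$
Hence
$$\|\tilde u\|\le Ch^{-1}\sup_Q|\tilde P-P|.\tag{6}$$

**The linear program.** Divide $Q$ into $L^m$ equal subcubes. We claim that the following holds for a suitable constant $L$. If a polynomial $\Pi$ of degree at most $s$ has $\int_Q\Pi\ge0$, and $\Pi\le B$ at one point of each subcube for some $B\ge0$, then $\sup_Q|\Pi|\le CB$.

Indeed, the gradient bound gives $\Pi\le B+CL^{-1}\sup_Q|\Pi|$ on all of $Q$. Therefore
$$\sup_Q|\Pi|\le\frac C{|Q|}\int_Q|\Pi|\le\frac{2C}{|Q|}\int_Q\Pi_+\le C'\big(B+L^{-1}\sup_Q|\Pi|\big),$$
with $C'$ independent of $L$. Any $L\ge2C'$ proves the claim.

In each subcube, take the smallest gap $Y^i-g(U^i)$ among the points of block 2. Let $\zeta h^{s+1}$ be the largest of these $L^m$ gaps. The polynomial $P_-=P-C_2h^{s+1}$ is feasible. If a feasible polynomial has objective at least that of $P_-$, the claim applies to their difference with $B=(\zeta+2C_2)h^{s+1}$. So, when $\zeta$ is finite, a maximizer exists and
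$$\sup_Q|\hat P-P|\le C(1+\zeta)h^{s+1}.\tag{7}$$

For $0<z\le h^{1-s}$, Lemma 1(b) gives
$$\mathbb P(\zeta>z)\le L^m\exp\big(-cnh^m(zh^{s+1})^{k/2}\big).\tag{8}$$
If $k\le3$, the right side equals $L^m\exp(-cz^{k/2})$. Thus $\{\zeta>h^{1-s}\}$ is negligible, and $\zeta$ has a bounded second moment on its complement. Inequalities (6) and (7) prove (b) for $k\le3$.

**The correction for $k=4$.** Now $nh^{m+2s+2}=1/\log n$, so the right side of (8) is $L^m\exp(-cz^2/\log n)$. Outside a negligible event, $D=g-\hat P$ therefore satisfies
$$\sup_Q|D|\le h^{s+1}\log^2n=o(r_0).$$
Condition on block 2, outside this event. On $Q\times[r_0,r_1]$, the pair $(U,R)$ has density
$$(a_0+O(h))\,(r-D(u)).\tag{9}$$

The kernel satisfies
$$\int rK(r)\,dr=0,\qquad|K(r)|\le1/r,\qquad\ell=\tfrac14\log(1/h)+O(1).$$
Let $D_j$ be the coefficient of $D$ on $\phi_j$. The functions $\phi_j$ are uniformly bounded on $Q$, so (9) yields
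$$\mathbb ES_j=a_0D_j+O(hr_1),\qquad\operatorname{Var}S_j\le\frac{C\log(r_1/r_0)}{nh^m\ell^2}\le Ch^{2s+2}.$$
Since $hr_1=h^{s+3/2}$, we obtain $\mathbb E(S_j-a_0D_j)^2\le Ch^{2s+2}$.

Again by (9), $\mathbb E\hat a=a_0+O(h^{1/2}\log^2n)$. The binomial count that defines $\hat a$ has mean of order $nh^mr_1^2=1/(h\log n)$. By Chernoff's inequality, the event $|\hat a-a_0|>h^{1/4}$ is negligible. On its complement,
$$|S_j/\hat a-D_j|\le C|S_j-a_0D_j|+Ch^{1/4}|D_j|\le C|S_j-a_0D_j|+Ch^{s+1}.$$

Finally, $\hat P+\sum_jD_j\phi_j$ is the orthogonal projection of $g$ onto the polynomials of degree at most $s$. It is therefore within $Ch^{s+1}$ of $P$ on $Q$. Consequently, outside negligible events, $\sup_Q|\tilde P-P|$ has second moment $O(h^{2s+2})$. Inequality (6) completes the proof. ∎

## D Proofs of Proposition 2 and of the corollaries

In this appendix and the next, $r_i=\|X^i\|$. For the sphere function with standard Gaussian sampling, the LISO weights are proportional to $W=\alpha^{d/2}e^{-(\alpha-1)r^2/2}$. For $\alpha\ge1$ and nonnegative $\gamma$,
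$$\mathbb EW=1,\qquad V:=\mathbb EW^2=\Big(\frac{\alpha^2}{2\alpha-1}\Big)^{d/2},\qquad\mathbb E[W^2\gamma(X)]=V\,\pi_{2\alpha-1}(\gamma),\tag{10}$$
where $\pi_\alpha=\mathcal N(0,I_d/\alpha)$. Note also that $n=N^{d/2+1}$.

### D.1 Proof of Proposition 2

Let $\bar w_i$ be the normalized weights. Given the radii, the directions are independent and uniform. The mean squared error is therefore $\mathbb EB_\alpha^2+\mathbb E\Sigma_\alpha$, where
$$B_\alpha=\tfrac12\sum_i\bar w_ir_i^2,\qquad\Sigma_\alpha=\tfrac1d\sum_i\bar w_i^2r_i^2.$$
We distinguish three ranges of $\alpha$.

**Range $\alpha\le AN$.** The derivative of $B_\alpha$ is minus a variance, so $B_\alpha\ge B_{AN}$. At $\alpha=AN$, the averages of $W^i$ and of $\alpha W^ir_i^2/d$ have mean $1$ and variance $O(V/n)=O(1/N)$. Hence $NB_{AN}\to d/(2A)$ in probability. Fatou's lemma gives the first term of the minimum.

**Range $AN\le\alpha\le n^{2/d}$.** Here $W\le n$. Apply Jensen's inequality to the sum of the other $n-1$ weights, and then (10):
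$$\mathbb E\Sigma_\alpha\ge\frac nd\,\mathbb E\frac{W^2r^2}{(W+n-1)^2}\ge\frac V{4n(2\alpha-1)}\ge\frac{(\alpha/2)^{d/2-1}}{16n}\ge\frac{(A/2)^{d/2-1}}{16N^2}.$$

**Range $\alpha\ge\alpha_1:=n^{2/d}$.** The probability that $\min_ir_i^2\in[1/\alpha_1,2/\alpha_1]$ tends to a positive limit. On this event, the best point has $W\ge n/e$ at temperature $\alpha_1$. By Markov's inequality, the event that in addition $\sum_iW^i\le Cn$ at $\alpha_1$ has probability bounded below, for a large constant $C$.

The normalized weight of the best point is nondecreasing in $\alpha$. So $\mathbb E\Sigma_\alpha\ge c\,n^{-2/d}$ throughout this range. Since $d\ge3$, we have $N^2n^{-2/d}\to\infty$. ∎

### D.2 Proofs of the corollaries

**Corollary 1.** Both upper bounds follow from Theorem 3. The instance of Proposition 2 belongs to the class when $\Lambda$ is large, which gives the lower bound for LISO. For this instance, $q_0$ is a function of $f$. The first part of Proposition 1 then gives the minimax lower bound, since perturbing $\varphi$ does not affect (3). ∎

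**Corollary 2.** In the uniform case, $q_0(X^i)$ is constant, and we apply Theorem 2(b) to $\varphi(x)=x_1$. In the Gaussian case, $\nabla q_0(x^*)\neq0$. We choose a coordinate direction $j$ that is not parallel to this gradient, and apply the second part of Proposition 1 to $\varphi(x)=x_j$. In both cases $k\ge5$.

For the upper bound, the stability argument of Appendix B.1 places the whole neighborhood of $f$ in one class $\mathcal C_s(\Lambda')$. Apply Theorem 3(a) to each coordinate. ∎

## E Proof of Theorem 4

Fix $\eta\in(0,1/2)$, which will tend to $0$ at the end. Limits are taken as $d\to\infty$ and $N\to\infty$, and the constants $C$ are absolute. By Stirling's bounds,
$$\gamma_h:=(2\pi)^{-d/2}\operatorname{vol}B(0,h)\quad\text{satisfies}\quad\frac{(eh^2/d)^{d/2}}{3\sqrt d}\le\gamma_h\le(eh^2/d)^{d/2}.\tag{11}$$

### E.1 Lower bounds

Take $h^2=(1-\eta)d/(eN)$. By (11), $n\gamma_h\le N(1-\eta)^{d/2}$.

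Consider the radial function equal to $1/4-r^2/2$ for $r\le1/2$ and to $(1-r)_+^2/2$ for $r\ge1/2$. It is $C^1$, and its Hessian has eigenvalues in $[-1,1]$ almost everywhere. Mollifying radially and rescaling gives a smooth radial function $\psi$, supported in $B(0,h)$, with
$$0\le\psi\le h^2/4,\qquad\|\nabla^2\psi\|_{\rm op}\le1,\qquad\psi(0)\ge(1-\eta)h^2/4.$$
The functions $\varphi_\pm=x_1\pm\psi$ belong to $\Phi$, and their targets differ by $2\psi(0)$.

The law of $Y$ is the same under both hypotheses. Given the radius $r$, we have $U=r\omega_1\pm\psi(r)$, where $\omega_1$ has density $p(t)\propto(1-t^2)_+^{(d-3)/2}$. For $d\ge6$, the function $\sqrt p$ is absolutely continuous, and a beta integral gives
$$4\int\big((\sqrt p)'\big)^2=(d-3)^2\,\mathbb E\frac{\omega_1^2}{(1-\omega_1^2)^2}=\frac{(d-2)(d-3)}{d-5}\le2d.$$
By the Cauchy–Schwarz inequality, shifting $p$ by $\Delta$ costs at most $d\Delta^2/2$ in squared Hellinger distance. Taking $\Delta=2\psi(r)/r$ and integrating over $r$ gives
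$$H^2\le\frac{dh^4}8\,\mathbb E\big[r^{-2}\mathbb 1_{r\le h}\big]\le\frac{dh^4}8\cdot\frac d{d-2}\,\frac{\gamma_h}{h^2}\le d\,h^2\gamma_h.$$
Thus $nH^2\le d^2(1-\eta)^{d/2}\to0$, and (4) gives
$$\mathcal R^*\ge(1-o(1))(1-\eta)^2\frac d{4eN}.$$

For (c), the two functions $\varphi_\pm$ agree outside $B(0,h)$. The two runs can therefore be coupled to coincide until a point falls in this ball. That event has probability at most $n\gamma_h\le N(1-\eta)^{d/2}$, which tends to $0$ because $\log N=o(d)$. Inequality (4) gives the same lower bound.

### E.2 An estimator attaining the bound

Take $h^2=(1+\eta)d/(eN)$, so that $h^2=o(d)$. The radii $r_i=\sqrt{2Y^i}$ are observed. Let $\bar U_1$ and $\bar U_2$ be the means of the $U^i$ over the two shells
$$1\le r/h\le1+\eta^2\qquad\text{and}\qquad1+\eta\le r/h\le1+\eta+\eta^2.$$
Put $M=N(1+\eta/2)^{d/2}$. If each shell contains at least $M$ points, output
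$$\hat\theta=\bar U_1-\frac{\bar U_2-\bar U_1}{2\eta}.$$
Otherwise, output $U^1$.

For large $d$, each shell has volume at least that of $B(0,h)$, and hence probability at least $e^{-2h^2}\gamma_h$. By (11), its expected count is at least $2M$. By (5), the fallback is used with probability at most $2e^{-M/4}$. Since
$$|\varphi(x)-\theta|\le r+r^2/2,\qquad\mathbb E(r+r^2/2)^4\le Cd^4,\tag{12}$$
the fallback contributes at most $Cd^2e^{-M/8}=o(d^2/N^2)$ to the mean squared error.

Now condition on radii for which the fallback is not used. By (12), the conditional variance is at most $C\eta^{-2}(h^2+h^4)/M=o(d^2/N^2)$.

Let $\bar\varphi(r)$ be the mean of $\varphi$ on the sphere of radius $r$. Then $\bar\varphi(0)=\theta$, $\bar\varphi'(0)=0$ and $|\bar\varphi''|\le1$. The conditional bias equals
$$\bar\varphi(h)-\tfrac h2\bar\varphi'(h)-\theta+O(\eta h^2)=\int_0^h\Big(\frac h2-t\Big)\bar\varphi''(t)\,dt+O(\eta h^2).$$
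Its absolute value is at most $(1+C\eta)h^2/4$. Hence
$$\mathcal R^*\le(1+C\eta+o(1))\frac d{4eN}.$$

### E.3 The error of LISO

Take $\alpha=2(1-\eta)N$ and put $\kappa_d=(1-\eta/2)^{d/2}$. For large $N$, (10) gives $V/n\le\kappa_d/N$.

The linear part of $\varphi$ integrates to zero under $\pi_\alpha$, so
$$|\pi_\alpha(\varphi)-\theta|\le\frac d{2\alpha}=\frac d{4(1-\eta)N}.$$
By (10) and (12), $\mathbb E[W^2(U-\pi_\alpha(\varphi))^2]\le CVd^2/\alpha$. The event $\{\sum_iW^i\ge n/2\}$ thus contributes at most $C\kappa_dd^2/N^2=o(d^2/N^2)$ to $\mathbb E|\pi_{n,\alpha}(\varphi)-\pi_\alpha(\varphi)|^2$.

By (5), the complement has probability at most $e^{-N/(8\kappa_d)}$. The weights decrease with the radius, so Chebyshev's sum inequality gives
$$|\pi_{n,\alpha}(\varphi)-\theta|\le\frac1n\sum_i(r_i+r_i^2/2).$$
By (12) and the Cauchy–Schwarz inequality, the complement contributes at most $Cd^2e^{-N/(16\kappa_d)}=o(d^2/N^2)$. Letting $\eta\to0$ in E.1–E.3 proves (a) and (c).

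For (b), the test function of Proposition 2 belongs to $\Phi$. Apply that proposition with $A=2(1+\eta)$. For large $d$ the first term of the minimum is the smaller one, so
$$\liminf_{n\to\infty}N\,\mathcal R^{\rm L}\ge\frac d{4(1+\eta)}.$$
The estimates in (a) hold whenever $d$ and $N$ are both large enough. Combining them with this bound and letting $\eta\to0$ proves (b). ∎
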